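# An Entropy Threshold for Anticipating Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimizer that shrinks its distance to the optimum by a factor $\rho$ per step still lags behind an optimum that moves. Which motions can be learned from the optimizer's own steps, so that the lag disappears? We study drift generated by an unknown continuous map on a compact set, in any complete separable metric space without isolated points. For all but countably many $\rho$, we find a sharp threshold $C$ on the topological entropy of the map. For each $c<C$, one deterministic algorithm handles every map of entropy below $c$: its error tends to zero outside a set of rounds of density zero. For each $c>C$, some map of entropy below $c$ defeats every deterministic algorithm, even one that knows the map. The threshold is $\log 2$ in the sup norm. For gradient steps on losses with condition number $\kappa$ in $\mathbb R^D$, it has order $\max\{1/D,1/\sqrt\kappa\}$.

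## 1 Introduction

Tracking guarantees in online optimization usually charge for the distance travelled by the comparator [Zin03, MBD20, HSG24]. The charge can be reduced when a suitable nonexpansive model of the motion is supplied [HW13, ZLZ18]. Dereziński and Bhaskar [DB] proposed learning the motion from the algorithm's own iterates. They proved convergence for linear drift with an idealized update. In simulations they replaced that update by an adversary, constrained only to contract towards the current optimum. They observed that accurate predictions and accurate drift estimates reinforce each other, and asked about other families of drift. Later work obtains exact tracking by building a model of the drift into the algorithm [BCZ22, BV24, VB25], and learns unknown periodic or linear motion [HSG24, TPR26].

We determine how complex an unknown nonlinear drift may be in the adversarial model of [DB]. An optimization step has a *capacity* $C$, given by a one-round geometric formula. Continuous drift on a compact set with entropy below $C$ can be anticipated in all but a vanishing fraction of rounds, whatever its Lipschitz constant. For deterministic algorithms, and all but countably many contraction factors, no larger threshold works. Knowing the drift in advance does not raise the threshold. The positive result is asymptotic, and we make no claim of computational efficiency.

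The closest analogues are data-rate theorems for state estimation [Sav06, MS07, MP19]. There, a cooperative encoder sees the state and knows the dynamics. Here the dynamics are unknown, an adversary chooses the message, and the only available query is the prediction itself.

Several of our tools have precedents. Weighted medians were used to search for static and moving targets in graphs [EKS16, EKMS20], and centerpoints to find fixed points of contractions [CLY24, HLSW25]. Our capacity is related to plurality points in voting [ABGH21, FF24]. The weight updates follow the ideas of specialists [FSSW97] and defensive forecasting [VTS05]. Used at a single scale, these tools bound the fraction of erroneous rounds by the ratio of entropy to capacity. The new step is to apply them at all scales at once, so that the feedback observed in [DB] drives this fraction to zero.

## 2 Background

Let $(\Theta,d)$ be a complete separable metric space without isolated points, and let $\rho=1-\alpha\in(0,1)$. Logarithms are natural. In round $t$ the algorithm proposes $\widehat\theta_t$ and suffers the unobserved loss $\ell_t=d(\widehat\theta_t,\theta_t)$. It then sees the result $y_t=G_t(\widehat\theta_t)$ of one optimization step. This reply is adversarial, subject to

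$$d(y_t,\theta_t)\le\rho\,d(\widehat\theta_t,\theta_t).\tag{1}$$

Gradient steps on smooth strongly convex losses and discounted Bellman updates both satisfy (1). By the triangle inequality,

$$\alpha\ell_t\le d(\widehat\theta_t,y_t)\le2\ell_t.\tag{2}$$

Let $M_\varepsilon(T)$ count the rounds $t\le T$ with $\ell_t>\varepsilon$. An algorithm *tracks* the comparator $(\theta_t)$ if $M_\varepsilon(T)=o(T)$ for every $\varepsilon>0$ and all legal replies. For bounded losses this is equivalent to $\sum_{t\le T}\ell_t=o(T)$.

A *drift model* is a continuous map $\Phi:K\to K$ on a compact set $K\subseteq\Theta$. A comparator *follows* $\Phi$ if it stays in $K$ and

$$V_\Phi(T)=\sum_{t<T}d(\theta_{t+1},\Phi(\theta_t))=o(T).$$

We compare finite sequences by the largest distance between corresponding entries. Let $N(n,\varepsilon)$ be the least number of length-$n$ orbit segments that approximate all such segments within $\varepsilon$. The topological entropy [Wal82] is

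$$h(\Phi)=\sup_{\varepsilon>0}\ \limsup_{n\to\infty}\frac1n\log N(n,\varepsilon).$$

After a query $x$ and a reply $y$, the possible optima other than $x$ form the set

$$A_\rho(x,y)=\{z\ne x:\ d(y,z)\le\rho\,d(x,z)\}.$$

With $\mu$ ranging over finitely supported probability measures, define the *capacity* $C(\rho)$ by

$$\gamma(\rho)=\sup_\mu\ \min_x\ \max_y\ \mu(A_\rho(x,y)),\qquad C(\rho)=\log\frac1{\gamma(\rho)}.\tag{3}$$

The minimum and maximum are attained because $\mu$ takes finitely many values. The function $C$ is nonincreasing. Its one-sided limits

$$\underline C=\lim_{\rho'\downarrow\rho}C(\rho'),\qquad \overline C=\lim_{\rho'\uparrow\rho}C(\rho')$$

therefore coincide for all but countably many $\rho$.

We will use the following stability property. If $0<\rho_1<\rho_2<1$ and $\lambda=(\rho_2-\rho_1)/3$, then

$$z\in A_{\rho_1}(x,y),\quad d(x,x'),\,d(z,z')\le\lambda\,d(x,z)\quad\Longrightarrow\quad z'\in A_{\rho_2}(x',y).\tag{4}$$

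Indeed, $d(x',z')\ge(1-2\lambda)d(x,z)\ge d(x,z)/3$, while $d(y,z')\le(\rho_1+\lambda)d(x,z)\le\rho_2(1-2\lambda)d(x,z)$.

When $\Phi$ is known, the natural method is $\widehat\theta_{t+1}=\Phi(y_t)$, as in [HW13]. Its contraction argument requires $\rho\operatorname{Lip}(\Phi)<1$. Can we track without this condition, and without knowing $\Phi$?

## 3 Proposed Algorithms

Our algorithms combine competing guesses about the drift by treating them as bets. A *bet* consists of a stake $w\ge0$, a point $z\in\Theta$ and a level $j\ge1$. Each level has a tolerance $\tau_j$, and the bet is *accurate* if $d(z,\theta_t)\le\tau_j$.

A *rule* turns finitely many bets into a prediction $x$, and updates the stakes after seeing the reply $y$. If no stake is positive, it predicts a fixed point of $\Theta$. We say that a rule has *yield* $c>0$ if:

- the total stake never increases;
- for every $\varepsilon>0$ there is a level at which accurate bets never lose, and are multiplied by at least $e^c$ in each round with $\ell_t>\varepsilon$.

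**Median rule.** In a Hilbert space, take $\tau_j=4^{-j}$. Given bets $(w_i,z_i,j_i)$, predict a minimizer $x$ of

$$\sum_i w_i\,\big(\|x-z_i\|-2^{-j_i}\big)_+,$$

chosen in the convex hull of the $z_i$. Optimality provides vectors $v_i=b_i(z_i-x)/\|z_i-x\|$ with $b_i\in[0,1]$ and $\sum_iw_iv_i=0$. Here $b_i=1$ if $\|z_i-x\|>2^{-j_i}$, and $v_i=0$ if $\|z_i-x\|<2^{-j_i}$. Let $u=(y-x)/\|y-x\|$, with $u=0$ if $y=x$, and update

$$w_i\leftarrow w_i(1+\langle v_i,u\rangle).$$

This rule does not need to know $\rho$.

**Nested Centers rule.** This rule approaches the capacity in every space. Given $0<c<\underline C$, choose $\rho'\in(\rho,1)$ and an integer $L$ with $\gamma(\rho')+1/L\le e^{-c}$. Put

$$\lambda=\frac{\rho'-\rho}3,\qquad a=\frac2{\rho'},\qquad \sigma=\frac{\alpha\lambda}{10a},\qquad \tau_j=\sigma^{jL}.$$

A *center* of a nonzero finitely supported measure $\mu$, of total mass $|\mu|$, is a point $x$ with $\mu(A_{\rho'}(x,y))\le\gamma(\rho')|\mu|$ for all $y$. Centers exist by (3).

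Let $\mu_j$ be the measure formed by the stakes of all bets of level at least $j$. Let $x^1$ be a center of $\mu_1$. For $j=1,2,\dots$:

1. Choose $r_j\in\{\sigma^i:(j-1)L<i\le jL\}$ so that the annulus $\{z:r_j<d(z,x^j)\le r_j/\sigma\}$ has $\mu_{j+1}$-mass at most $|\mu_{j+1}|/L$. This is possible because the $L$ annuli are disjoint.
2. Let $x^{j+1}$ be a center of $\mu_{j+1}$ restricted to the closed ball $B(x^j,r_j)$. If the restriction is zero, let $x^{j+1}=x^j$.

The sequence $x^j$ is eventually constant, and we predict its final value $x$.

If $y=x$, no stake changes. Otherwise let $j$ be the least index with $d(x,y)>4ar_j/\lambda$. The round *settles* all levels from $j$ upwards and leaves the other bets unchanged. Call a bet *plausible* if its point is within its tolerance of some point of $A_\rho(x,y)$. Settled bets are multiplied by $e^c$ if they are plausible, and are lost otherwise.

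**Drift estimation.** The bets come from a countable population of *gamblers*. Fix a countable dense set $Q\subseteq\Theta$. A gambler is specified by:

- a level $j$ and a rational $\zeta>0$;
- a block length $n$, and the residue modulo $n$ at which blocks start;
- a finite nonempty dictionary $W\subseteq Q^n$;
- a finite nonempty set $P\subseteq Q$ and a table $P\times\{1,\dots,n\}\to Q^n$.

At the first round $t$ of each block, the gambler sets half its wealth aside. The block is *locked* if the previous block contains a round $s$ with $d(\widehat\theta_s,y_s)\le\zeta$. In that case the gambler takes the last such $s$ and a point $q\in P$ nearest to $\widehat\theta_s$. It stakes the other half of its wealth on the table entry for $(q,t-s)$. In an unlocked block it divides that half evenly over $W$. The stake on a word is bet, at level $j$, on the successive entries of the word, with winnings carried forward.

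Enumerate all gamblers. The $i$-th has initial wealth $2^{-i}$ and waits for its first block after round $i$, so each round has finitely many bets. The algorithm applies one of the two rules to these bets.

## 4 Analysis

We first compute the yields.

**Lemma 1** *Let $\chi=\sqrt{1-\rho^2}$. The Median rule has yield $c$ for every $0<c<\log(1+\chi)$.*

*Proof.* The stakes stay nonnegative, and their sum is preserved because $\sum_iw_iv_i=0$. Write $\theta$ for the optimum and $\ell=\|\theta-x\|$. Squaring (1) gives

$$2\langle y-x,\theta-x\rangle\ge\|y-x\|^2+\chi^2\ell^2\ge2\chi\ell\|y-x\|.$$

Since $y=x$ forces $\ell=0$, in all cases

$$\langle u,\theta-x\rangle\ge\chi\|\theta-x\|.\tag{5}$$

An accurate bet of level $j$ thus has $\langle u,z_i-x\rangle\ge\chi\|z_i-x\|-2\cdot4^{-j}$. If $v_i\ne0$, then $\|z_i-x\|\ge2^{-j}$, so its multiplier is at least $1+b_i(\chi-2^{1-j})$. Moreover, $b_i=1$ when $\ell>2^{1-j}$. Every sufficiently large level has the required property. ∎

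**Lemma 2** *The Nested Centers rule has yield $c$. More precisely:*

*(a) The total stake never increases.*

*(b) Every round with $\ell_t>\tau_{i-1}$ settles level $i$. Accurate bets never lose, and are multiplied by $e^c$ when settled.*

*(c) If some stake is positive and all bets lie within $r>0$ of a point $o$, then $d(x,o)\le ar$.*

*Proof.* Suppose that a nonzero measure is supported in $B(o,r)$ and that $d(x',o)>ar$. Its whole support then lies in $A_{\rho'}(x',o)$. Since $\gamma(\rho')<1$, the point $x'$ is not a center. This proves (c), because $x$ is a center of a nonzero part of the stakes.

The same observation gives $d(x^{j+1},x^j)\le ar_j$. As $\tau_j\le r_j\le\sigma\tau_{j-1}$, we have $r_{j+1}\le\sigma r_j$, and hence

$$d(x,x^j)\le2ar_j.$$

For (a), let $j$ be the first settled level. Consider a plausible bet of level $i\ge j$ at a point $z$. Choose $\theta\in A_\rho(x,y)$ with $d(z,\theta)\le\tau_i$, and put $\ell=d(x,\theta)$. By (2), $\lambda\ell>2ar_j$. Thus both $d(x,x^j)$ and $d(z,\theta)$ are at most $\lambda\ell$, and (4) gives

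$$z\in A_{\rho'}(x^j,y).$$

If $j=1$, such bets have total stake at most $\gamma(\rho')|\mu_1|$. If $j>1$, minimality of $j$ and (2) give $\ell\le4ar_{j-1}/(\alpha\lambda)$, so

$$d(z,x^{j-1})\le2\ell+2ar_{j-1}\le r_{j-1}/\sigma.$$

Therefore $z$ lies either in the chosen annulus around $x^{j-1}$ or in the ball used to define $x^j$. The plausible settled stake is at most $(1/L+\gamma(\rho'))|\mu_j|\le e^{-c}|\mu_j|$, which proves (a).

For (b), if $\ell_t>\tau_{i-1}$, then $d(x,y)>\alpha r_i/\sigma>4ar_i/\lambda$, so level $i$ is settled. Whenever $y\ne x$, the true optimum belongs to $A_\rho(x,y)$, so accurate bets are plausible. ∎

A gambler with a good dictionary gains $c$ in log-wealth whenever the algorithm makes a coarse error. It pays for the entropy of the drift only after a block consisting entirely of errors at a much finer scale. Coarse errors must therefore be rarer than fine ones by a fixed factor. This holds at every scale, which forces all error frequencies to vanish.

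**Theorem 1** *For every $0<c<\underline C$, the Nested Centers algorithm tracks every comparator that follows a drift model with $h(\Phi)<c$. The algorithm depends only on $\Theta$, $\rho$ and $c$. In a separable Hilbert space, the Median algorithm tracks every comparator that follows a model with $h(\Phi)<\log(1+\sqrt{1-\rho^2})$, without knowing $\rho$.*

*Proof.* It suffices to consider a rule of yield $c$ and a model with $h(\Phi)<h<c$. Fix the comparator, the replies and $\varepsilon>0$. Take the level supplied by the definition of yield, and let $\tau$ be its tolerance. We exhibit a suitable gambler at this level.

For every sufficiently large $n$ we have $N(n,\tau/4)\le e^{hn}$. Moving entries into $Q$ gives a dictionary $W$ of at most $e^{hn}$ words that approximates every length-$n$ orbit segment within $\tau/2$.

By uniform continuity, there is $\delta>0$ with the following property. If $p,u_0,\dots,u_m\in K$, where $m\le2n$, satisfy $d(p,u_0)\le4\delta$ and $d(u_{i+1},\Phi(u_i))\le\delta$ for all $i<m$, then

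$$d(u_i,\Phi^i(p))\le\tau/2\qquad(i\le m).\tag{6}$$

Choose a finite $P\subseteq Q$ within Hausdorff distance $\delta$ of $K$. For each $q\in P$, choose $p_q\in K$ within $\delta$ of $q$. Let the table entry for $(q,i)$ approximate $(\Phi^i(p_q),\dots,\Phi^{i+n-1}(p_q))$ within $\tau/2$. Finally, choose a rational $\zeta\in(0,\alpha\delta]$.

Call a block *regular* if $d(\theta_{t+1},\Phi(\theta_t))\le\delta$ for all consecutive rounds within it and its predecessor. Up to time $T$, at most $2V_\Phi(T)/\delta+O(1)=o(T)$ blocks are irregular.

In a regular unlocked block, (6) shows that some dictionary word is accurate throughout. In a regular locked block, (2) gives $\ell_s\le\delta$. Then $d(q,\widehat\theta_s)\le2\delta$ and $d(p_q,\theta_s)\le4\delta$, so by (6) the table word is accurate throughout.

Suppose a regular block contains $m$ rounds with loss above $\varepsilon$. It multiplies the gambler's wealth by at least $\frac12e^{cm}$ if locked, and by at least $\frac12e^{cm-hn}$ if unlocked. An irregular block multiplies the wealth by at least $\frac12$. By (2), all $n$ rounds preceding an unlocked block have loss above $\zeta/2$.

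The combined wealth of all gamblers never exceeds $1$, and this gambler starts with positive wealth. Taking logarithms gives

$$c\,M_\varepsilon(T)\le h\,M_{\zeta/2}(T)+\frac{T\log2}{n}+o(T).\tag{7}$$

Let $\bar m=\sup_{\varepsilon'>0}\limsup_T M_{\varepsilon'}(T)/T\le1$. By (7),

$$c\limsup_T M_\varepsilon(T)/T\le h\bar m+(\log2)/n.$$

The algorithm depends on neither $n$ nor $\varepsilon$. Letting $n\to\infty$ and taking the supremum over $\varepsilon$ yields $c\bar m\le h\bar m$. Hence $\bar m=0$. ∎

For the converse, the adversary always keeps a large set of optima possible. A covering code, obtained by the random argument of rate-distortion theory [Ber71], supplies an orbit that passes through all these sets.

**Theorem 2** *For every $c>\overline C$, there are a drift model with $h(\Phi)<c$ and a number $\varepsilon>0$ with the following property. Every deterministic algorithm, even one that knows $\Phi$, has $\ell_t\ge\varepsilon$ in all rounds for some orbit of $\Phi$ and some legal replies. If $\Theta$ is a normed space, $\Phi$ can be taken Lipschitz.*

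*Proof.* Choose $\rho'<\rho$ with $C(\rho')<c$. By (3), there are a probability measure $\mu$ with finite support $Z$ and a number $g>e^{-c}$ such that every $x$ has a reply $y(x)$ with

$$\mu(A_{\rho'}(x,y(x)))\ge g.$$

Necessarily $|Z|\ge2$. Let $\Delta$ be the least distance between distinct points of $Z$, and put $\lambda=(\rho-\rho')/3$ and $b=\lambda\Delta$.

*The replies.* Given $x$, let $x^\circ$ be a point of $Z$ within $b$ of $x$ if there is one, and let $x^\circ=x$ otherwise. Reply with $y(x^\circ)$, and put

$$Z(x)=Z\cap A_{\rho'}(x^\circ,y(x^\circ)).$$

Each $z\in Z(x)$ satisfies $d(x^\circ,z)\ge b$ and $d(x,x^\circ)\le\lambda\,d(x^\circ,z)$. By (4) and its proof, the reply is legal for every optimum within $\lambda b$ of $Z(x)$, and every such optimum is at least $b/3$ from $x$.

*The code.* Draw $N=\lceil n|Z|g^{-n}\rceil$ words independently from $\mu^n$. Consider a product of $n$ subsets of $Z$, each of mass at least $g$. It contains none of the words with probability at most $(1-g^n)^N\le e^{-n|Z|}$. There are at most $2^{n|Z|}$ such products, so some set $W$ of at most $N$ words meets them all. Fix $n$ large enough that $\frac1n\log N<c$.

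Let $X\subseteq Z^{\mathbb N}$ consist of all shifts of infinite concatenations of words from $W$. It is compact and invariant under the shift. It has at most $nN^{m/n+2}$ subwords of length $m$, so the shift on $X$ has entropy below $c$.

*The drift.* Every ball in $\Theta$ contains a Cantor set, and the balls $B(z,\lambda b)$ for $z\in Z$ are disjoint. There is therefore a continuous injection $\pi:Z^{\mathbb N}\to\Theta$ with $d(\pi(\omega),\omega_1)\le\lambda b$. Transport the shift to $K=\pi(X)$ to obtain $\Phi$. Entropy is preserved by conjugacy.

In a normed space, take $\pi(\omega)=\sum_{i\ge1}\beta^{i-1}\omega_i$ with $\beta>0$ small. The distance between two images is then within constant factors of $\beta^p$, where $p$ is the length of the common prefix. This makes $\Phi$ Lipschitz.

Now run the algorithm against the replies above. By the covering property, some $\omega\in X$ has $\omega_t\in Z(\widehat\theta_t)$ for all $t$. For the orbit $\theta_t=\pi(\omega_t\omega_{t+1}\cdots)$, every reply is legal and every loss is at least $b/3$. ∎

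Theorems 1 and 2 identify the threshold as $C(\rho)$ wherever $C$ is continuous. It is a worst-case threshold over drift models, so particular models of higher entropy may still be trackable.

## 5 Examples

We now evaluate the threshold in the usual geometries.

**Theorem 3** *Let $\chi=\sqrt{1-\rho^2}$.*

*(a) In every space, $\log\frac2{1+\rho}\le\underline C\le\overline C\le\log2$. The lower bound has the best possible order: for each small $\alpha$, some space has $\overline C=O(\alpha)$.*

*(b) In $\mathbb R^D$ with the sup norm, $\underline C=\overline C=\log2$ for all $D$ and $\rho$.*

*(c) In Euclidean $\mathbb R^D$, if $D<1/\chi$, then $\underline C=\overline C=\log(1+1/D)$. Otherwise,*

$$\log(1+\chi)\le\underline C\le\overline C\le\log\frac1{1-\chi}.$$

*Proof.* Write $Z$ for the support of $\mu$.

(a) Two atoms of equal mass show that $\gamma\ge1/2$. Suppose that for some $\mu$, every $x$ has a reply $y$ with $\mu(A_\rho(x,y))\ge g>(1+\rho)/2$. No atom has mass $1/2$ or more, since we could query it. Thus each of these sets contains two atoms. By (2), $d(x,y)\ge\alpha\Delta/2$, where $\Delta$ is the least distance between atoms.

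Moving from $x$ to $y$ reduces the distance to each point of $A_\rho(x,y)$ by at least $\frac{1-\rho}{1+\rho}d(x,y)$. It increases any other distance by at most $d(x,y)$. So $F(x)=\sum_z\mu(z)d(x,z)$ satisfies

$$F(x)-F(y)\ge\Big(\frac{2g}{1+\rho}-1\Big)\frac{\alpha\Delta}2>0.$$

Repeating this contradicts $F\ge0$. Hence $\gamma(\rho)\le(1+\rho)/2$.

For sharpness we use a Condorcet cycle. Put $\rho'=\rho^2$ and $m=\lfloor\log2/\log(1/\rho')\rfloor$. On $Y=\{a_i,b_i:i\in\mathbb Z_m\}$, set $d(b_j,a_i)=(\rho')^{-((i-j)\bmod m)}$, and let all other nonzero distances be $2$. This is a metric, since all nonzero distances lie in $[1,2]$.

Whether the query is $a_j$ or $b_j$, the reply $b_{j+1}$ contracts by $\rho'$ towards every $a_i$ with $i\ne j$. The same holds in $\Theta=Y\times[0,1]$ with the maximum metric, placing atoms and replies in $Y\times\{0\}$. The uniform measure on the $a_i$ gives $\overline C\le\log\frac m{m-1}=O(\alpha)$.

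(b) We give a short argument for balanced points of the kind used in [CLY24]. Minimize $\sum_z\mu(z)f(z)$ subject to $f(z)+f(z')\ge d(z,z')$ for all $z,z'\in Z$, including $z=z'$. The cubes $B(z,f(z))$ intersect pairwise, so they have a common point $x$.

For any $y$, every constraint between points of $A=Z\cap A_\rho(x,y)$ is strict. We may therefore lower $f$ slightly on $A$ and raise it by the same amount elsewhere. Optimality gives $\mu(A)\le1/2$.

(c) The set $A_\rho(x,y)$ lies in an open halfspace with $x$ on its boundary. Rado's centerpoint theorem [Rad46] provides an $x$ for which every such halfspace has mass at most $D/(D+1)$. Thus $\gamma\le D/(D+1)$.

Alternatively, let $x$ minimize $\sum_z\mu(z)\|x-z\|$. Then $\sum_z\mu(z)v_z=0$, where $\|v_z\|\le1$ and $v_z$ is the unit vector from $x$ towards $z$ for $z\ne x$. Take the inner product with the direction of $y-x$. By (5), the mass $p$ of $A_\rho(x,y)$ satisfies $\chi p\le1-p$. Thus $\gamma\le1/(1+\chi)$.

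For the opposite bound, take an integer $1\le k\le D$ with $k<1/\chi$. Let $\mu$ be uniform on the vertices of a regular simplex, identified with the standard basis vectors $e_0,\dots,e_k$. Projecting a query onto the simplex does not increase its distance to any vertex. So it suffices to consider convex combinations $x=\sum_ip_ie_i$, say with $p_0$ largest.

Let $y$ be the projection of $x$ onto the affine hull of $e_1,\dots,e_k$. Then $\|x-y\|^2=p_0^2(1+1/k)>0$, and for $i\ge1$,

$$\|x-e_i\|^2=\Big(\sum_{j\ne i}p_j\Big)^2+\sum_{j\ne i}p_j^2\le(k^2+k)p_0^2=k^2\|x-y\|^2.$$

By Pythagoras, $\|y-e_i\|\le\sqrt{1-1/k^2}\,\|x-e_i\|$. This factor is strictly below $\rho$, so $\overline C\le\log(1+1/k)$. Take $k=D$ in the first case and $k=\lceil1/\chi\rceil-1$ in the second. ∎

By (b), one Bellman update per round suffices to track optimal value functions that follow a drift model of entropy below $\log2$. This holds for any finite number of states and any discount factor. The Euclidean case gives a threshold for sublinear regret.

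**Corollary 1** *Let the losses $f_t$ on $\mathbb R^D$ be $1$-strongly convex and $\kappa$-smooth, with $\kappa>1$ and minimizers $\theta_t$ in the unit ball. The algorithm observes only $\nabla f_t(\widehat\theta_t)$. Put $\rho=\frac{\kappa-1}{\kappa+1}$ and $R_T=\sum_{t\le T}(f_t(\widehat\theta_t)-f_t(\theta_t))$.*

- *For each $0<c<\underline C$, one algorithm has $R_T=o(T)$ whenever the minimizers follow a drift model of entropy below $c$.*
- *For each $c>\overline C$, there is a model of entropy below $c$ such that every deterministic algorithm has $R_T=\Omega(T)$ on some quadratic losses whose minimizers form an orbit of the model.*

*Both thresholds equal $\log(1+1/D)$ if $D<\frac{\kappa+1}{2\sqrt\kappa}$, and are $2/\sqrt\kappa+O(1/\kappa)$ otherwise.*

*Proof.* A gradient step of size $2/(\kappa+1)$ satisfies (1). Run the algorithm with $Q$ dense in the unit ball. By Lemma 2(c) the predictions are bounded, so Theorem 1 gives $R_T\le\frac\kappa2\sum_t\ell_t^2=o(T)$.

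Conversely, scale the model of Theorem 2 into the unit ball. For each legal reply there is a symmetric matrix $H_t$ with $\|H_t\|\le\rho$ and $H_t(\widehat\theta_t-\theta_t)=y_t-\theta_t$. One can take a multiple of a reflection or of the identity. The loss

$$f_t(x)=\tfrac{\kappa+1}4\langle x-\theta_t,(I-H_t)(x-\theta_t)\rangle$$

has Hessian eigenvalues in $[1,\kappa]$, and its gradient step is exactly $y_t$. Hence $R_T\ge\frac12\sum_t\ell_t^2=\Omega(T)$. The values follow from Theorem 3(c) with $\chi=2\sqrt\kappa/(\kappa+1)$. ∎

Our notion of tracking permits rare large errors. Excluding them requires an entropy bound that is uniform over scales, similar to restoration entropy [MP19]. Let $N_u(n,\eta)$ be the least number such that, for every ball of any radius $r$, the segments $(\Phi(p),\dots,\Phi^n(p))$ with $p\in K$ in that ball are approximated within $\eta r$ by at most that many of them. Put

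$$h_u(\Phi)=\sup_{\eta>0}\ \limsup_{n\to\infty}\frac1n\log N_u(n,\eta).$$

**Theorem 4** *(a) On $\mathbb R$, for every $\rho$, there is a Lipschitz drift model with $h(\Phi)=0$ on which every deterministic algorithm can be forced to have $\ell_t\ge1/4$ infinitely often.*

*(b) If $\Phi$ is known and Lipschitz, and $h_u(\Phi)<\underline C$, then some algorithm has $\ell_t\to0$ geometrically on every orbit. In normed spaces, Theorem 2 also holds with $h_u$ in place of $h$.*

*Proof.* (a) Consider the digit sequences $0^kv\,0^nw$, where $n\ge1$, $0\le k\le n$, $v\in\{1,2\}^{k+1}$ and $w\in\{1,2\}^{\mathbb N}$. Together with their limits $0^kv\,0^\infty$ and $0^\infty$, they form a compact set. Define a map on it as follows.

- If $k\ge1$, delete the first zero and the first nonzero digit.
- If $k=0$, split $w=w'w''$ with $|w'|=n+2$, and map to $0^{n+1}w'\,0^{n+1}w''$.
- Map $0^\infty$, and the limits with $k=0$, to $0^\infty$.

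Sequences that share their first $p$ digits have images that share their first $p-2$. The map is therefore Lipschitz under the embedding $\omega\mapsto\sum_{i\ge0}\beta^i\omega_i$, where $\beta=\rho/20$. Every orbit spends a fraction tending to one of its time in any neighborhood of $0^\infty$. The only invariant probability measure is thus the point mass there, and the variational principle [Wal82] gives zero entropy.

Start with $k=0$ and $n=1$. The successive values of $k$ are then fixed, while each round exposes a new, freely chosen leading digit. The adversary picks this digit $v\in\{1,2\}$ so that $|\widehat\theta_t-v\beta^k|\ge\beta^k/2$, and replies with $v\beta^k$. The remaining digits contribute at most $3\beta^{k+1}$. Hence $\ell_t\ge\beta^k/4$ and the reply is legal. The value $k=0$ recurs infinitely often.

(b) Use Nested Centers with $h_u(\Phi)<c<\underline C$. Put $\eta=\sigma^{2L}$, and choose $n$ with $N_u(n,\eta)<e^{cn}$. Suppose that a round $s$ is known to have $\ell_s\le\tau_i$. Discard all stakes, and divide a unit stake evenly, at level $i+2$, among the approximating segments for the ball $B(\widehat\theta_s,\tau_i)$.

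One segment is accurate throughout. If the next $n$ rounds all settled level $i+2$, its stake would exceed $1$. So one of these rounds does not. The algorithm observes this, concludes from Lemma 2(b) that the loss in that round is at most $\tau_{i+1}$, and begins the next phase. To initialize, apply the same argument once at level $2$, with a ball containing $K$ and a sufficiently long block.

Let $\Lambda\ge1$ be a Lipschitz constant of $\Phi$. During phase $i$, all bets lie within $2\Lambda^n\tau_i$ of the optimum, so Lemma 2(c) gives $\ell_t\le2a\Lambda^n\tau_i$. Each phase lasts at most $n$ rounds, which proves geometric convergence.

Finally, in the normed-space model of Theorem 2, distances are comparable to $\beta^p$ for a common prefix of length $p$. Within a ball of radius $r$, specifying $n+O_\eta(1)$ further symbols determines the next $n$ states to within $\eta r$. The subword count in that proof therefore also gives $h_u(\Phi)<c$. ∎

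Several questions remain. Theorem 1 gives no rate, and efficient versions for structured families of maps would be useful. Our lower bounds concern deterministic algorithms, so randomization against a comparator fixed in advance may change the threshold. In high-dimensional Euclidean space, Theorem 3 determines the capacity to first order as $\rho\to1$, but we do not have a closed form for every $\rho$.
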